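# The Exact Amortized Cost of Removing Tunability in Quantum Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing one tunable upload $e^{iwH}$ by fixed uploads $e^{i\tau H}$ generally takes order $\log(1/\varepsilon)$ gates, and existing bounds for circuits pay this cost at every gate. We determine the cost of replacing a whole circuit. We assume $\|H\|\le1$ and $0<\tau<\pi$, allow ancillas, allow fixed uploads to be coherently controlled and reversed, and count only uploads.

In the worst case over trainable gates and encodings, a circuit with frequencies $w_1,\dots,w_L$ costs $(1+o(1))\sum_jc_\tau(w_j)$ fixed uploads, provided this sum grows faster than $\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$. Here $c_\tau$ is an operator Lipschitz constant, and
$$c_\tau(w)=\frac{\sin|w|}{\sin\tau}\qquad(|w|\le\tau).$$
For total frequency $W\ge2$, error $\varepsilon\le1/4$ and $\tau\ge\pi/4$, the worst-case cost is $\Theta((W+\log(1/\varepsilon))/\sin\tau)$. It does not depend on the number of layers or on the input dimension.

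Ancillas are necessary for this additive law. For one-qubit circuits in a fixed number $m\ge2$ of variables, with $2+\log(1/\varepsilon)\le W\le\varepsilon^{-1/10}$, the worst-case cost on a register of bounded size is $W\log^{m-1+o(1)}(1/\varepsilon)$.

## I. Introduction

Data re-uploading circuits alternate trainable gates with gates that encode the input [2]. They remain universal when all encoding frequencies are frozen at one value [3]. Liu and Pira [1] asked how much depth this restriction costs. For $L$ layers, $m$ variables and total frequency $W$, they obtained depth $O_\sigma(W+Lm\log^\sigma(Lm/\varepsilon))$ for every $\sigma>1$. They also proved an $\Omega(\log(1/\varepsilon))$ lower bound for targets with a periodic mismatch.

The order of growth for a single gate is now known. A one-qubit construction of depth $(2/\pi)|w|+O(\log(1/\varepsilon))$ is reported in [4]. For a fractional power of an unknown gapped unitary, the algorithm of [5] was proved optimal in [6]. Applied to a circuit, these results still charge $\log(1/\varepsilon)$ for every tunable gate, while the lower bounds charge it once. We prove three results about whole circuits. Write $\ell=2+\log(1/\varepsilon)$.

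First, we find the exact amortized cost. Let $c_\tau(w)$ be the Lipschitz constant of the map $e^{i\tau H}\mapsto e^{iwH}$ on $\|H\|\le1$, and put $P=\sum_jc_\tau(w_j)$. With ancillas and controlled uploads, the worst-case depth for every list of frequencies satisfies
$$(1-\delta)P-O_{\tau,\delta}(1)\le D\le(1+\delta)P+O_{\tau,\delta}(\ell\log^2\ell)$$
for $\varepsilon\le1-\delta$. At the frequency $\tau=\pi/2$ used in [1], a residual gate of frequency $\eta$ therefore costs $|\sin\eta|$. This is less than one fixed upload.

Second, in the same model, we show that the worst-case depth at total frequency $W\ge 2$ is $\Theta((W+\ell)/\sin\tau)$. The constants are universal for $\pi/4\le\tau<\pi$ and $\varepsilon\le1/4$. For the dense encoding of [1,3], with ancillas, this removes both $L$ and $m$ from the bound.

Third, we show that bounded registers obey a different law. In the range stated in the abstract, the one-qubit model of [1] needs depth $W\ell^{m-1+o(1)}$, and this depth suffices.

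**Earlier work.** Fractional queries to Boolean oracles were simulated with logarithmic overhead in [7]. Belovs and Yolcu [8] identified the adversary bound with Las Vegas query complexity, which charges a query only for the squared norm it acts on. Our $c_\tau$ is a quantity of this kind; see [10] for the connection with quantum signal processing. The generic conversion to worst-case depth loses a factor polynomial in $1/\varepsilon$ [8,9].

Chen, Gao, Wang and Zhou [11] removed that loss for time-dependent Hamiltonian simulation. Low [12] developed a general theory for analytic transfer functions, including near-unit leading constants for block encodings with normalization $1+\delta$. Our second result applies their unrolling method to a new transfer function. Our first result needs normalization one without the constant factor of amplitude amplification, and uses a different construction.

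Section II sets up the models and tools. Section III states the results, Section IV explains the mechanisms, and Section V concludes. The proofs are in Appendices A–D.

## II. Preliminaries and Methods

### Notation

Matrix norms are operator norms, and $|t|$ is the $\ell^1$ norm of a vector $t$. Inner products are linear in the second argument. Throughout, $0<\tau<\pi$ and $\ell=2+\log(1/\varepsilon)$. Constants called $C$ may change from line to line.

### A. Circuit models

**Definition 1 (Upload circuits).** An *encoding* is a Hermitian operator $H$ with $\|H\|\le1$ on a finite-dimensional space $\mathcal H$. It may depend on the data in any way. A *control* is a Hermitian operator $\Sigma$ on a finite-dimensional workspace, with spectrum in $\{-1,0,1\}$. A *tunable circuit* with frequencies $\mathbf w\in\mathbb R^L$ is
$$U(H)=B_Le^{iw_LH\otimes\Sigma_L}B_{L-1}\cdots B_1e^{iw_1H\otimes\Sigma_1}B_0,$$
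where the unitaries $B_j$ and the controls do not depend on $H$. Its *weight* is $W=\sum_j|w_j|$. A *fixed circuit of depth $D$* has this form with $D$ uploads, all of frequency $\tau$.

**Definition 2 (Cost).** A fixed circuit $V$ with an ancilla register *simulates $U$ with error $\varepsilon$* if
$$\|\langle0|V(H)|0\rangle-U(H)\|\le\varepsilon\quad\text{for every encoding $H$ on }\mathcal H.$$
Let $D_\tau(\mathbf w,\varepsilon)$ be the least depth that suffices for every tunable circuit with frequencies $\mathbf w$, on every $\mathcal H$. Let $D_\tau^*(W,\varepsilon)$ be its supremum over lists of weight at most $W$.

The simulation is deterministic, since the condition implies $\|V|0\rangle-|0\rangle U\|\le\sqrt{2\varepsilon}$.

**Definition 3 (Coordinate models [1,3]).** For $x\in[0,1]^m$, a *coordinate circuit* alternates constant $SU(2)$ gates with gates $e^{i(w_j\cdot x)\sigma_z}$, $w_j\in\mathbb R^m$. Its weight is $\sum_j|w_j|$. A *coordinate upload* is $e^{i\pi x_k\sigma_z/2}$. The *dense upload* is $\sum_k|k\rangle\langle k|\otimes e^{i\pi x_k\sigma_z/4}$.

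For even $d$, consider circuits on $\mathbb C^2\otimes\mathbb C^{d/2}$ made of constant unitaries and coordinate uploads on the first factor. Let $D_{m,d}(W,\varepsilon)$ be the least number of uploads with which they simulate every coordinate circuit of weight at most $W$, with error $\varepsilon$ uniformly on $[0,1]^m$. The model of [1] is $d=2$.

### B. Kernels

A *kernel* is a continuous function $K(\lambda,\mu)$ on $[-1,1]^2$. It is *Hermitian* if $K(\mu,\lambda)=\overline{K(\lambda,\mu)}$. It is *positive*, written $K\succeq0$, if $K(\lambda,\mu)=\langle a(\mu),a(\lambda)\rangle$ for a Hilbert space valued function $a$. The *mass* of a positive kernel is $\max_\lambda K(\lambda,\lambda)$. Products of positive kernels are positive. We write
$$\omega=\lambda-\mu,\qquad e_t=e^{it\omega}\succeq0,\qquad s=e_{\tau/2}-e_{-\tau/2}.$$
Since $\tau<\pi$, the kernel $s$ vanishes only on the diagonal.

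For nodes $\lambda_1,\dots,\lambda_r$, with repetitions allowed, put $(K\circ E)_{ab}=K(\lambda_b,\lambda_a)E_{ab}$. The *Schur norm* $\|K\|_{\rm S}$ is the supremum of $\|K\circ E\|$ over all nodes and all $\|E\|\le1$.

### C. Approximation tools

We use three published results.

**Schur factorization** [13, Ch. 8]. If $\|K\|_{\rm S}\le1$, then for any finite list of nodes there are vectors $x_b,y_a$ of norm at most one with $K(\lambda_b,\lambda_a)=\langle y_a,x_b\rangle$.

**Agler's realization theorem** [14]. Let $f$ be holomorphic on the open bidisc with $|f|\le1$. There is a unitary $T=(T_{ij})$ on $\mathbb C\oplus(\mathcal M_1\oplus\mathcal M_2)$ such that
$$f(z_1,z_2)=T_{11}+T_{12}Z(I-T_{22}Z)^{-1}T_{21},\qquad Z=z_1I_{\mathcal M_1}\oplus z_2I_{\mathcal M_2}.$$

**Remez inequality** [15]. A polynomial of degree at most $r$ that is bounded by one on $\{e^{i\theta}:|\theta|\le\tau\}$ is bounded by $\cot(\tau/4)^r$ on the unit circle.

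## III. Main Results

### A. The price of a tunable gate

Define the *price* of the frequency $w$ by
$$c_\tau(w)=\sup_{H\ne H'}\frac{\|e^{iwH}-e^{iwH'}\|}{\|e^{i\tau H}-e^{i\tau H'}\|},$$
where $H,H'$ range over encodings in all dimensions.

**Proposition 4 (Value of the price).** Let $Y_w=(e_w-1)/(e_\tau-1)$. Then $c_\tau(w)=\|Y_w\|_{\rm S}$. For $|w|\le\tau$,
$$c_\tau(w)=\frac{\sin|w|}{\sin\tau}.$$
For all real $w$,
$$\frac{|w|}{\tau}\le c_\tau(w)\le\min\left\{\frac{|w|}{\sin\tau},\ \frac{|w|}{\tau}+\frac1{\sin\tau}\right\}.$$

See Appendix A for the proof.

### B. Exact amortized cost

**Theorem 5 (Prices add).** Fix $\tau\in(0,\pi)$ and $\delta\in(0,1)$. There is a constant $C=C(\tau,\delta)$ such that, for every finite list $\mathbf w$ of real frequencies and every $0<\varepsilon\le1-\delta$,
$$(1-\delta)P-C\le D_\tau(\mathbf w,\varepsilon)\le(1+\delta)P+C\ell\log^2\ell,\qquad P=\sum_jc_\tau(w_j).$$

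The upper bound is proved in Appendix B.3 and the lower bound in Appendix C.1.

The same leading term governs error $0.99$ and error $\exp(-P^{0.99})$. The worst case over trainable gates is needed in the lower bound, because particular circuits can cancel to the identity [1].

Lists of weight at most $W$ have $\sup P=W/\sin\tau$, approached by many small frequencies. Hence, for fixed $\tau$,
$$D^*_\tau(W,\varepsilon)=(1+o(1))\frac W{\sin\tau}\qquad\text{if }\ell\log^2\ell=o(W).$$
As an example, let $H$ be a Boolean phase oracle and $\tau=\pi/2$. A fixed upload is then one controlled query followed by a known phase. In this regime, fractional queries of total angle $W$ can be replaced by $(1+o(1))W$ ordinary controlled queries.

### C. Joint dependence on weight and error

**Theorem 6 (Additive law).** For $\pi/4\le\tau<\pi$, $W\ge2$ and $0<\varepsilon\le1/4$,
$$D_\tau^*(W,\varepsilon)=\Theta\!\left(\frac{W+\log(1/\varepsilon)}{\sin\tau}\right),$$
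with universal constants.

The upper bound is proved in Appendix B.4 and the lower bound in Appendix C.2. The order of growth for a single gate is that of [5,6].

**Corollary 7 (Coordinate circuits).** With ancillas, every coordinate circuit of weight $W$ can be simulated using $O(W+\ell)$ dense uploads, or using $O(m(W+\ell))$ coordinate uploads. The constants are universal, and the uploads need not be controlled.

See Appendix B.5 for the proof.

### D. Bounded registers

**Theorem 8 (Multiplicative law).** For every $m\ge2$ there are $C_m,\varepsilon_m>0$ with the following property. If $\varepsilon\le\varepsilon_m$, $\ell\le W\le\varepsilon^{-1/10}$ and $d\ge2$ is even, then
$$\frac{W\ell^{m-1}}{C_md^2}\le D_{m,d}(W,\varepsilon)\le D_{m,2}(W,\varepsilon)\le C_mW\ell^{m-1}(\log\ell)^{2m+1}.$$

See Appendix D for the proof. In this range, attaining the coordinate depth of Corollary 7 requires at least $\frac{m-1}2\log_2\ell-O_m(1)$ ancilla qubits.

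## IV. Simulation Mechanisms

### A. A moving catalyst

A *catalyst* is an auxiliary state that lets one query perform a desired transformation and is returned unchanged [8,9]. For a tunable gate, a catalyst of unit mass lets one fixed upload carry mass $1/c_\tau(w)$ across the gate.

Our simulator holds a superposition over positions in the tunable circuit, and nearly all of its mass serves as catalyst. This makes nearly every upload fully productive. The difficulty is that the catalyst must move, so it has to be created ahead of the superposition and erased behind it.

We construct a catalyst that can also grow or shrink at a small relative rate. It then follows a prescribed probability distribution that does not depend on $H$. At the end the position register factors out, and no amplitude amplification is needed. The admissible growth rate comes from a quantitative form of the auxiliary extensions of [1].

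### B. Hidden parameters

A tunable circuit can take many short steps in frequency space. With weight $W$ it can visit about $W\ell^{m-1}$ frequencies in a union of Cantor-type sets, all distinguishable at error $\varepsilon$. Each carries an independent coefficient. A fixed circuit on $d$ levels has only $O(d^2)$ parameters per upload, which forces the lower bound of Theorem 8.

## V. Conclusion and Outlook

With free ancillas and controlled uploads, a tunable gate in a long circuit has a definite worst-case price, and precision is paid for once. On a bounded register, precision multiplies the cost, with an exponent set by the input dimension.

All bounds here count uploads. We do not claim that the other gates have efficient decompositions. The constant in Theorem 5 concerns simulation of all encodings at once, and a particular family of encodings may be cheaper. It remains open whether the factor $\log^2\ell$ in Theorem 5 and the powers of $\log\ell$ in Theorem 8 can be removed, and whether the dependence $d^{-2}$ is attained.

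---

## Appendix A. Proof for the price

*Proof of Proposition 4.* The relation between operator Lipschitz constants and Schur norms is classical [16]. We prove the form needed later.

Let $u_a,v_b$ be eigenbases of $H',H$, with eigenvalues $\mu_a,\lambda_b$. Then
$$\langle u_a,(e^{-iwH'}e^{iwH}-I)v_b\rangle=(e^{iw(\lambda_b-\mu_a)}-1)\langle u_a,v_b\rangle.$$
Comparison with the same identity for $\tau$ gives $c_\tau(w)\le\|Y_w\|_{\rm S}$.

Conversely, let $c'<\|Y_w\|_{\rm S}$. Choose nodes in $(-1,1)$ and a matrix $M$ with $\|M\|\le1$ and $\|Y_w\circ M\|>c'$. Let $H_0$ be the diagonal matrix listing these nodes twice, and put
$$E=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}.$$
Since $Y_w$ is Hermitian, $Y_w\circ E$ is Hermitian with largest eigenvalue $\|Y_w\circ M\|$. For small real $\phi$, the equation
$$e^{i\tau H_\phi}=e^{i\tau H_0}e^{i\phi E}\tag{A1}$$
defines an encoding that is analytic in $\phi$.

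By Duhamel's formula, the $(a,b)$ entry of $e^{-iwH_0}\partial_\phi e^{iwH_\phi}$ at $\phi=0$ is $\dot H_{ab}(e^{iw\omega}-1)/\omega$, where $\omega=\lambda_b-\lambda_a$. For $w=\tau$ this entry is $iE_{ab}$. Therefore, uniformly for bounded $w$,
$$e^{-iwH_0}e^{iwH_\phi}=I+i\phi\,Y_w\circ E+O(|w|\phi^2).\tag{A2}$$
Letting $\phi\to0$ gives $c_\tau(w)\ge c'$.

Now let $0<w\le\tau$. Up to a factor $e_t$, which preserves the Schur norm, $Y_w$ equals
$$q(\omega)=\frac{\sin(w\omega/2)}{\sin(\tau\omega/2)}=\frac w\tau\exp\sum_{k\ge1}\frac{\zeta(2k)}k(\tau^{2k}-w^{2k})\Big(\frac{\omega}{2\pi}\Big)^{2k}.$$
So $q$ is even, positive and convex on $[-2,2]$. We use the alternating-sign argument behind the Nikolskii–Stechkin–Boas inequality. Write $q=\sum_jq_je_{\pi j/2}$ on $[-2,2]$. For $j\ne0$, two integrations by parts give
$$q_j=\frac2{\pi^2j^2}\int_0^2q''(\omega)\big[(-1)^j-\cos(\pi j\omega/2)\big]\,d\omega.$$
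Thus $(-1)^jq_j\ge0$ for all $j$, and $\|q\|_{\rm S}\le\sum_j|q_j|=q(2)=\sin w/\sin\tau$. The entry at $(\lambda,\mu)=(1,-1)$ gives equality.

Finally, $c_\tau$ is even and subadditive by its definition. This gives the two upper bounds. The diagonal value of $Y_w$ gives the lower bound. ∎

## Appendix B. Proofs for upper bounds

### 1. Two preliminary lemmas

**Lemma 9 (Contractions suffice).** Consider a circuit with $D$ fixed uploads whose other gates are $H$-independent contractions. Its intermediate workspaces may be infinite-dimensional. The operator it implements equals $\langle0|V(H)|0\rangle$ for a fixed circuit $V$ of depth $D$.

*Proof.* Every intermediate state is linear in the input and polynomial, of degree at most $D$, in the entries of $e^{\pm i\tau H}$. At each step these states therefore lie in $\mathcal H\otimes\mathcal M$ for a finite-dimensional $\mathcal M$. Enlarge $\mathcal M$ to be invariant under that step's control, which has only three eigenvalues. Compress the gates to these spaces, pad to a common dimension, and dilate each contraction to a unitary with a fresh qubit. ∎

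**Lemma 10 (Auxiliary extension).** Let $F$ be holomorphic and bounded near a compact box in $\mathbb R$ or $\mathbb R^2$. For every $n\ge2$, its restriction to the box has an extension $\int\varphi(t)e^{it\cdot x}dt$, supported within distance $1/2$ of the box, with
$$|\varphi(t)|\le Ce^{-|t|/(C\log n)}+e^{-n}(1+|t|)^{-3}.$$
The constant depends only on the box, the neighborhood and the bound. The extension is real if $F$ is real.

*Proof.* We use the standard cutoffs of [17, Sec. 1.3]. Put $k=\lceil C_0n\rceil$. In each variable, convolve the indicator of a slightly enlarged interval with centered uniform densities of widths $a/(j\log k)$, $1\le j\le k$. Their total width is at most $3a$, where $a$ is a small constant. The resulting cutoff $\chi$ equals one on the box. Its $j$-th derivative in each variable is at most $(2\log k/a)^jj!$ for $j\le k$.

Take $\chi F$ as the extension. Cauchy's estimates, Leibniz's rule and integration by parts give
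$$|\varphi(t)|\le C\,(C_1j\log k/|t|)^j,\qquad 0\le j\le k.$$
Let $t_0=eC_1k\log k$. For $|t|\le t_0$, the choice $j=\lfloor|t|/(eC_1\log k)\rfloor$ gives the first term. For $|t|>t_0$, the choice $j=k$ gives $Ce^{-k}(t_0/|t|)^k$. This is below the second term when $C_0$ is large. ∎

### 2. A catalyst that can grow

In this subsection and the next, fix $\tau$ and $\delta\le1/10$. Put $w_*=\tau/(\delta\sin\tau)$ and $c=c_\tau$. Constants depend only on $\tau$ and $\delta$.

Say that a positive kernel $Q$ *supports* $X$ if
$$X=X_+-X_-,\qquad Q=e_{-\tau/2}X_++e_{\tau/2}X_-+X_0,\qquad X_+,X_-,X_0\succeq0.\tag{B1}$$
Multiplying the three parts of $Q$ by $e_\tau$, $e_{-\tau}$ and $1$ turns $Q$ into $Q+sX$. This will be the action of one upload. If $Q_i$ supports $X_i$ and $0\le t_i'\le t_i$, then $\sum t_iQ_i$ supports $\sum t_i'X_i$.

**Lemma 11 (Growing catalyst).** There is a constant $C$ such that, for all $n\ge2$ and $0<|w|\le w_*$, some positive kernel $Q_w$ with $Q_w(\lambda,\lambda)\equiv1$ has the following property. Whenever $0\le v\le1-3\delta$ and $|\eta|\le1/(C\log^2n)$, it supports a kernel $X$ with
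$$sX=v\,\frac{e_w-1}{c(w)}+\eta\,(Q_w-1)+E_+-E_-,\tag{B2}$$
where $E_\pm$ are positive kernels of mass at most $e^{-n}$.

*Proof.* Call a function *tame* if it extends holomorphically to a complex neighborhood of its domain, with neighborhood and bound depending only on $\tau,\delta$. The kernel
$$X_w=\frac{e_w-1}{c(w)\,s}=\frac{e_{\tau/2}Y_w}{c(w)}$$
is Hermitian and has Schur norm one. It is tame because $c(w)\ge|w|/\tau$.

*Step 1: an analytic catalyst.* Take the nodes $\lambda_a=-1+2a/r$, $0\le a\le r$, and factor $X_w(\lambda_b,\lambda_a)=\langle y_a,x_b\rangle$. Put $u_a^\pm=(x_a\pm y_a)/2$. Hermiticity gives
$$X_w(\lambda_b,\lambda_a)=\langle u^+_a,u^+_b\rangle-\langle u_a^-,u_b^-\rangle,\qquad\|u_a^+\|^2+\|u^-_a\|^2\le1.$$
Let $u^\pm(\lambda)$ be the Bernstein polynomials on $[-1,1]$ with coefficients $u_a^\pm$, and let $N_\pm$ be their positive kernels. By convexity, $N_++N_-$ has mass at most one.

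The difference $N_+-N_-$ is the tensor Bernstein polynomial of $X_w$. It converges to $X_w$ in $C^4$, at a rate controlled by the $C^5$ norm of $X_w$. Expand the remainder in Chebyshev polynomials:
$$Z=X_w-N_++N_-=\sum_{j,l}z_{jl}T_j(\lambda)T_l(\mu).$$
Since $\sum|z_{jl}|\le C\|Z\|_{C^4}$, we can fix $r=r(\tau,\delta)$ so that $\sum|z_{jl}|\le\delta$. Now $N_\pm$ and $Z$ are tame, so the $z_{jl}$ decay geometrically. Hence
$$S=\sum_{j,l}|z_{jl}|\,T_j(\lambda)T_j(\mu)$$
is tame. It has mass at most $\delta$, and diagonal dominance gives $\pm Z\preceq S$.

The kernels $X_\pm=N_\pm+(S\pm Z)/2$ are positive and tame. Their difference is $X_w$, and their sum has mass at most $1+\delta$. So $A_0=(1-2\delta)(e_{-\tau/2}X_++e_{\tau/2}X_-)$ has mass at most $1-\delta$. Define
$$A(\lambda,\mu)=A_0(\lambda,\mu)+\sqrt{1-A_0(\lambda,\lambda)}\sqrt{1-A_0(\mu,\mu)}.$$
This kernel is positive and tame, has unit diagonal, and supports $(1-2\delta)X_w$.

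*Step 2: a reservoir.* Let $b=1/(C_2\log n)\le1$, with $C_2$ large, and put
$$R=\int\frac b2e^{-b|t|}e_t\,dt=\frac{b^2}{b^2+\omega^2},\qquad Q_w=(1-\delta)A+\delta R.$$
Shifting the density shows that $e_{\pm\tau/2}R\preceq5R$. So $10R$ supports every $G$ with $\pm G\preceq R$, using the parts $(R\pm G)/2$.

We also need an elementary bound. If $K=\int e^{i(t\lambda-t'\mu)}d\nu(t,t')$, then its Hermitian part satisfies
$$\pm K^{\rm herm}\preceq\tfrac12\int(e_t+e_{t'})\,d|\nu|.\tag{B3}$$
This follows by expanding the positive kernels of the functions $\gamma e^{it\lambda}\pm e^{it'\lambda}$, $|\gamma|=1$.

We claim that
$$(Q_w-1)/s=G_0+G_1,\qquad\pm G_0\preceq Cb^{-2}R,\tag{B4}$$
where $G_1$ is Hermitian and is a Fourier integral of total variation at most $Ce^{-n}/b$. It suffices to treat $A$ and $R$ separately.

The Hermitian kernel $(A-1)/s$ is tame, because $A-1$ vanishes on the diagonal. By Lemma 10, its Fourier density is a sum of two parts. One is bounded by $Ce^{-2b|t|-2b|t'|}$, and the other has $L^1$ norm at most $Ce^{-n}$. Take Hermitian parts and apply (B3) to the first.

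For $R$, use
$$\frac{R-1}s=\frac{i\omega}s\int\tfrac12\operatorname{sgn}(t)e^{-b|t|}e_t\,dt,$$
and apply Lemma 10 to $i\omega/s$ on $[-2,2]$. After convolution, the main part of the density is at most $Cb^{-1}e^{-b|t|}$. The rest has $L^1$ norm at most $Ce^{-n}/b$. Taking Hermitian parts proves (B4).

*Step 3: conclusion.* Put $X=vX_w+\eta G_0$. The kernel $(1-\delta)A$ supports $vX_w$. If $|\eta|$ is below a small constant times $b^2$, then $\delta R$ supports $\eta G_0$. Thus $Q_w$ supports $X$.

The discrepancy in (B2) is $-\eta sG_1$. It is a Hermitian Fourier integral of total variation at most $2C|\eta|e^{-n}/b\le e^{-n}$. By (B3), it is a difference of positive kernels of mass at most $e^{-n}$. ∎

### 3. Upper bound in Theorem 5

Delete zero frequencies. Split each gate with $|w|>w_*$ into gates of frequency $\pm\tau$ and at most one residual gate. Their total price is at most $|w|/\tau+1/\sin\tau\le(1+\delta)c(w)$. At the cost of a factor $1+\delta$ in $P$, we may therefore assume $0<|w_j|\le w_*$. Write $c_j=c(w_j)\le C$ and $Q_j=Q_{w_j}$.

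*Gram kernels.* As in [18,8], we follow inner products between different inputs. The Gram kernel of an operator family $\Psi(H)$ is $\Psi(H')^\dagger\Psi(H)$. Two families with the same Gram kernel differ by an $H$-independent partial isometry.

Put $H_j=H\otimes\Sigma_j$, with spectral projections $\Pi_{j,\lambda}(H)$. Let $U_j$ be the part of $U$ preceding the $j$-th upload, and let $U_{L+1}=U$. For a kernel $K$, define
$$[K]_j=U_j(H')^\dagger\Big(\sum_{\lambda,\mu}K(\lambda,\mu)\Pi_{j,\mu}(H')\Pi_{j,\lambda}(H)\Big)U_j(H).$$
Also put $[1]_{L+1}=U(H')^\dagger U(H)$. Then
$$[1]_1=I,\qquad[e_{w_j}]_j=[1]_{j+1}.\tag{B5}$$
If $K=\langle a(\mu),a(\lambda)\rangle$, then $[K]_j$ is the Gram kernel of
$$\Big(\sum_\lambda\Pi_{j,\lambda}(H)\otimes a(\lambda)\Big)U_j(H).$$
The squared norm of this operator is at most the mass of $K$. Applying $e^{\pm i\tau H_j}$ to it multiplies $K$ by $e_{\pm\tau}$.

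*The schedule.* Put $y_j=c_1+\dots+c_j$, $u=1-4\delta$ and $\alpha=1/(C_3\log^2n)$, with $C_3$ large. At step $k$ we use the probability density
$$\rho_k(y)=\tfrac\alpha2\exp\big(-\alpha\,|y+n/\alpha-ku|\big).$$
Let $p_{j,k}$ be its mass on $(y_{j-1},y_j]$, where $y_{-1}=-\infty$, $y_0=0$ and $y_{L+1}=\infty$. The mass crossing $y_j$ in one step is $J_{j,k}=\int_{y_j-u}^{y_j}\rho_k$. With $J_{-1,k}=J_{L+1,k}=0$, we have
$$p_{j,k+1}-p_{j,k}=J_{j-1,k}-J_{j,k}.$$
For $1\le j\le L$, put
$$\eta_{j,k}=\frac{p_{j,k+1}}{p_{j,k}}-1,\qquad v_{j,k}=\frac{c_jJ_{j,k}}{p_{j,k}}.$$
Since $\log\rho_k$ is $\alpha$-Lipschitz, $|\eta_{j,k}|\le e^\alpha-1$ and $0\le v_{j,k}\le ue^{\alpha(1+c_j)}$. For large $C_3$, both lie in the ranges of Lemma 11.

Let $\Psi_k$ be the direct sum of families with Gram kernel
$$\Gamma_k=p_{0,k}I+\sum_{j=1}^Lp_{j,k}[Q_j]_j+p_{L+1,k}[1]_{L+1}.$$
Summation by parts and (B5) give
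$$\Gamma_{k+1}-\Gamma_k=\sum_{j=1}^Lp_{j,k}\Big[v_{j,k}\frac{e_{w_j}-1}{c_j}+\eta_{j,k}(Q_j-1)\Big]_j.\tag{B6}$$

*One step.* Decompose each $Q_j$ as in (B1), using Lemma 11 with $(v_{j,k},\eta_{j,k})$. A partial isometry maps $\Psi_k$ to the direct sum of the corresponding families. Apply one fixed upload whose control is $\Sigma_j$, $-\Sigma_j$ and $0$ on the three parts at position $j$, and $0$ on the two end summands. Call the result $\Phi$.

By (B2) and (B6), there are families $\Xi_\pm$ of norm at most $e^{-n/2}$ such that $\Phi\oplus\Xi_-$ and $\Psi_{k+1}\oplus\Xi_+$ have the same Gram kernel. Compress the partial isometry between them to the first summands. This gives an $H$-independent contraction $T$ with
$$\|T\Phi(H)-\Psi_{k+1}(H)\|\le e^{-n/2}\quad\text{for all }H.$$

*All steps.* Take $N=\lceil(P+2n/\alpha)/u\rceil$. Then $p_{0,0}$ and $p_{L+1,N}$ are at least $1-e^{-n}$. So $\Psi_0$ is within $e^{-n/2}$ of its constant first summand, and the last summand of $\Psi_N$ is within $e^{-n/2}$ of $U$.

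Start from that first summand, perform $N$ steps, and project onto the last summand. The error is at most $(N+2)e^{-n/2}$. It is below $\varepsilon$ for $n=C(\ell+\log(1+P))$. By Lemma 9, we obtain a fixed circuit of depth
$$N\le\frac P{1-4\delta}+Cn\log^2n\le\frac P{1-4\delta}+\delta P+C\ell\log^2\ell.$$
Rescaling $\delta$ completes the proof. ∎

### 4. Upper bound in Theorem 6

Absorb signs into the controls, so that $w_j\ge0$.

*The transfer function.* Put $a_i=(1-z_i)/(1+z_i)$ and
$$h(z_1,z_2)=2\int_0^1\frac{dy}{1/a_1+y^2a_2}=2\int_0^1\frac{a_1\,dy}{1+y^2a_1a_2}.$$
On the bidisc, $a_1$ and $a_2$ have positive real part, and hence so does $h$. Thus $f_w=e^{-wh/\tau}$ is holomorphic and bounded by one there.

Let $(z_1,z_2)=(\zeta e^{i\theta},\zeta e^{-i\theta})$ with $|\theta|\le\tau$. Put $t=\tan(\theta/2)$ and $\beta=\sqrt{1+t^2}$. At $\zeta=1$ we have $a_1=-it$ and $a_2=it$. So $h=-i\theta$ and $f_w=e^{iw\theta/\tau}$.

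Now let $|\zeta-1|\le r:=\sin\tau/10$. Since $|1+e^{i\theta}|=2/\beta\ge\sin\tau$, each $a_i$ moves by at most $\beta/5$. Hence $|a_1a_2-t^2|\le\beta^2/2$, and
$$|1+y^2a_1a_2|\ge\tfrac12(1+y^2t^2).$$
It follows that $h$ continues holomorphically to this disc, with $|h|\le4.8\,\beta\arctan(t)/t<8$.

Define $F(\zeta)=\sum_iF_i\zeta^i$ by replacing the $j$-th upload of $U$ with $f_{w_j}(\zeta e^{i\tau H_j},\zeta e^{-i\tau H_j})$. Then
$$F(1)=U(H),\qquad\|F\|\le1\ \text{ for }|\zeta|<1,\qquad\|F\|\le e^{8W/\tau}\ \text{ for }|\zeta-1|\le r.$$

*Unrolling.* The rest follows the method of [9,11,12]. In Agler's realization of $f_{w_j}$, our substitution makes $Z=\zeta O_j$, where $O_j$ is a fixed upload. The recursion
$$(y_k,m_k)=T(x_k,O_jm_{k-1}),\qquad m_{-1}=0,$$
maps an input sequence $(x_k)$ to an output sequence $(y_k)$, with the $j$-th factor of $F$ as its transfer function.

Connect these recursions in series through the gates $B_j$, storing all vectors in a direct sum. In each round, all the $O_j$ act together as one upload, and the remaining operations are $H$-independent. Thus $2M$ uploads produce $y_k=\sum_{l\le k}F_{k-l}x_l$ for all $k<2M$.

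Take $q=\lceil20/r\rceil$, $p=\lceil8W/\tau+\log(C/\varepsilon)\rceil$ and $M=pq$. Let $S$ be a sum of $p$ independent uniform variables on $\{0,\dots,q-1\}$. Let $S'$ be independent and uniform on $\{0,\dots,M-1\}$. Use the input $x_l=\psi/\sqrt M$ for $l<M$, and zero afterwards. Finish with the contraction
$$(y_k)\mapsto\frac1{2\sqrt M}\sum_{k<2M}\Pr(k<M+S)\,y_k.$$
The result is $\widetilde U\psi/2$, where $\widetilde U=\mathbb E\sum_{i\le S+S'}F_i$.

By the residue theorem,
$$U-\widetilde U=\frac1{2\pi i}\oint\frac{F(\zeta)}{\zeta-1}\,\mathbb E\,\zeta^{-S-S'-1}\,d\zeta.$$
The contour bounds $\{|\zeta|\le\varrho\}\cup\{|\zeta-1|\le r\}$, where $1-r<\varrho<1$ and $\varrho^{-M}\le2$. On it, $|\mathbb E\,\zeta^{-S'-1}|\le2$ and
$$|\mathbb E\,\zeta^{-S}|\le\Big(\frac6{q|\zeta-1|}\Big)^p\le\frac{e^{-p}r}{|\zeta-1|}.$$
Since $\oint r|\zeta-1|^{-2}|d\zeta|=O(1)$, we get $\|U-\widetilde U\|=O(e^{8W/\tau-p})$.

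Apply Lemma 9 and one round of oblivious amplitude amplification [7]. The latter turns a block $X$ into $3X-4XX^\dagger X$, using the circuit or its inverse three times, and it sends $U/2$ to $U$. For large $C$ the final error is at most $\varepsilon$. The depth is $6pq=O((W+\ell)/\sin\tau)$. ∎

### 5. Proof of Corollary 7

A coordinate circuit of weight $W$ is a block of a tunable circuit of weight $W$ for the encoding $H(x)=\sum_k|k\rangle\langle k|\otimes x_k\sigma_z$. The dense upload is $e^{i\pi H(x)/4}$. Conjugation by a controlled $\sigma_x$ selects its direction. Two dense uploads therefore implement any fixed upload with $\tau=\pi/2$, opposite directions giving the control value zero. Now apply Theorem 6.

For coordinate uploads, use the encoding $\sum_k|k\rangle\langle k|\otimes(2x_k-1)\sigma_z$. Up to constant gates, a fixed upload with $\tau=\pi/2$ costs two uploads of each coordinate in the same way. ∎

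## Appendix C. Proofs for lower bounds

### 1. Lower bound in Theorem 5

Again put $w_*=\tau/(\delta\sin\tau)$ and $c=c_\tau$.

*One hard family for all frequencies.* The Schur norm of a function of $\omega\in[-2,2]$ is at most a constant times its $C^1$ norm, by the Fourier series of a periodic extension. So $w\mapsto Y_w/w$ is continuous in Schur norm, including at $w=0$.

By compactness, finitely many pairs $(H_0,E)$ from Appendix A attain a fraction $1-\delta$ of the price for all $|w|\le w_*$. Take their direct sum, together with the scalar pairs $(0,1)$ and $(0,-1)$. Define $H_\phi$ by (A1).

For every $w\ne0$ there are now a unit vector $\psi_w$ and a number $a(w)\in[(1-\delta)c(w),c(w)]$ with
$$\|e^{-iwH_0}e^{iwH_\phi}\psi_w-e^{ia(w)\phi}\psi_w\|\le Cc(w)\phi^2\qquad(|\phi|\le\phi_0).$$
Here $C$ and $\phi_0$ depend only on $\tau,\delta$. For $|w|\le w_*$ this follows from (A2). For larger $|w|$, a scalar pair gives it with zero error and $a(w)=|w|/\tau$.

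*The hard circuit.* Use no workspace and take $\Sigma_j=1$. Fix a unit vector $\psi$. Let $B_0$ map $\psi$ to $\psi_{w_1}$, let $B_j$ map $e^{iw_jH_0}\psi_{w_j}$ to $\psi_{w_{j+1}}$, and let $B_L$ map $e^{iw_LH_0}\psi_{w_L}$ to $\psi$. With $A=\sum_ja(w_j)\ge(1-\delta)P$, telescoping gives
$$|\langle\psi|U(H_\phi)|\psi\rangle-e^{iA\phi}|\le CP\phi^2.$$

*The simulator.* Let $g(\phi)$ be the same amplitude of a simulator of depth $D$. By (A1), $g$ is an exponential polynomial with frequencies in $[-D,D]$, and $|g|\le1$ on $\mathbb R$.

Suppose $D\le(1-\delta)A$. Then $e^{-it}g(t/A)$ has all its frequencies in $[-2,-\delta]$. It integrates to zero against the Fejér probability density $\kappa$ whose Fourier transform vanishes outside $(-\delta,\delta)$. For large $P$, this gives
$$1\le\int\kappa(t)\,|e^{-it}g(t/A)-1|\,dt\le\varepsilon+\int\kappa(t)\min\{2,Ct^2/P\}\,dt.$$
The last integral tends to zero as $P\to\infty$. Since $\varepsilon\le1-\delta$, this is impossible once $P\ge P_0(\tau,\delta)$. Hence $D\ge(1-\delta)^2P-P_0$ for every list. Rescale $\delta$. ∎

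### 2. Lower bound in Theorem 6

The circuits $(e^{-iW\sigma_z/L}e^{iWH/L})^L$ have weight $W$ and converge to $e^{iW(H-\sigma_z)}$. Choose $H'=\cos\phi\,\sigma_z+\sin\phi\,\sigma_x$ with $\|H'-\sigma_z\|=\pi/W$. The limit is $I$ at $H=\sigma_z$ and $-I$ at $H=H'$. The fixed uploads for these two encodings differ by at most $\pi\sin\tau/W$. Telescoping gives $D\ge W/(\pi\sin\tau)$.

The precision term is due to [6], and we include a short argument for our model. Take the scalar encoding $H=\theta/\tau$ and one gate with $w=\tau/2$. A simulator gives a trigonometric polynomial $g$ of degree at most $D$, with $|g^2-e^{i\theta}|\le2\varepsilon$ for $|\theta|\le\tau$. Somewhere on the circle $|g^2-e^{i\theta}|\ge1$, since otherwise the square $g^2$ would have winding number one.

The Remez inequality now gives $1\le2\varepsilon\cot(\tau/4)^{4D}$. Finally, $\log\cot(\tau/4)=O(\sin\tau)$ on $[\pi/4,\pi)$. The larger of the two lower bounds has the required order. ∎

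## Appendix D. Proofs for bounded registers

Constants in this appendix depend only on $m$, and $\varepsilon$ is small.

### 1. Lower bound in Theorem 8

*Frequencies.* Let $r=2^h$, $\beta=2^{-m-1}$ and $J\ge1$. Define
$$\Lambda=\Big\{r\sum_{i=0}^{h-1}b_i\beta^i:b_i\in\{0,1\}\Big\},\qquad\Omega=\{\gamma+(2\pi rj,0,\dots,0):\gamma\in\Lambda^m,\ 0\le j<J\}.$$
Then $|\Omega|=Jr^m$. The points of $\Lambda^m$ are the leaves of a tree whose level $i$ has $2^{m(i+1)}$ edges, each of $\ell^1$ length at most $mr\beta^i$. Its total length is $O(r)$. So a closed tour through $0$ and all of $\Omega$ has length at most $C_4rJ$.

For real coefficients $a_\nu$, take the product in tour order
$$U_a(x)=\prod_{\nu\in\Omega}e^{i\nu\cdot x\sigma_z/2}\,e^{ia_\nu\sigma_x}\,e^{-i\nu\cdot x\sigma_z/2}.$$
After merging adjacent diagonal gates, this is a coordinate circuit of weight at most $C_4rJ$. Put $p_a(x)=\sum_\nu a_\nu e^{i\nu\cdot x}$. If $\sum|a_\nu|\le1$, expanding the product gives
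$$|\langle0|U_a(x)|1\rangle-ip_a(x)|\le\Big(\sum_\nu|a_\nu|\Big)^2.\tag{D1}$$

*Recovering the coefficients.* We claim that
$$\max_\nu|a_\nu|\le(2\beta^{-2})^{mr}\sup_{[0,1]^m}|p_a|.\tag{D2}$$
Let $T_k$ translate $x_k$ by $1/r$. For $\gamma\in\Lambda^m$, apply
$$\prod_{k=1}^m\ \prod_{\gamma'\in\Lambda\setminus\{\gamma_k\}}(T_k-e^{i\gamma'/r})$$
to $p_a$. On $[0,1/r]^m$ the result is bounded by $2^{mr}\sup_{[0,1]^m}|p_a|$. It equals
$$\Pi_\gamma\,e^{i\gamma\cdot x}\sum_ja_{\gamma+(2\pi rj,0,\dots,0)}\,e^{2\pi irjx_1},\qquad\Pi_\gamma=\prod_k\prod_{\gamma'\ne\gamma_k}(e^{i\gamma_k/r}-e^{i\gamma'/r}).$$
Exactly $r2^{-i-1}$ points $\gamma'$ first differ from $\gamma_k$ in digit $i$. Each contributes a factor of modulus at least $\beta^{i+1}$. Since $\sum_{i\ge0}(i+1)2^{-i-1}=2$, we get $|\Pi_\gamma|\ge\beta^{2mr}$. Taking Fourier coefficients over $x_1\in[0,1/r]$ proves (D2).

*Counting.* Choose $r$ comparable to a small multiple of $\ell$, so that $(2\beta^{-2})^{mr}\le\varepsilon^{-1/10}$ and $C_4r\le\ell$. Put $J=\lfloor W/(C_4r)\rfloor$. Then
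$$W\ell^{m-1}/C\le|\Omega|\le\varepsilon^{-1/5}.$$
Let each $a_\nu$ range over the multiples of $\varepsilon^{4/5}$ in $[0,\varepsilon^{7/10}]$. This gives at least $\varepsilon^{-|\Omega|/10}$ circuits of weight at most $W$. By (D1) and (D2), their pairwise distances are at least $\varepsilon^{9/10}-2\varepsilon>4\varepsilon$.

Let $D=D_{m,d}(W,\varepsilon)\ge1$. We may assume $D+1\le1/\varepsilon$, since otherwise the bound is immediate. Round each constant gate to an $\varepsilon/(D+1)$-net of $U(d)$. This gives an $\varepsilon$-net of the simulators of size at most
$$(m+1)^D\big(3(D+1)/\varepsilon\big)^{2d^2(D+1)}\le e^{Cd^2D\ell}.$$
Different targets need different net points. Hence $|\Omega|\le Cd^2D$. ∎

### 2. Upper bound in Theorem 8

We correct errors iteratively, in the spirit of loop splitting and Solovay–Kitaev methods [19,20]. Segments double in weight whenever their number of correct digits doubles.

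*A periodic target.* Put $n=2\ell$. For $G=\sum_{k\in\mathbb Z^m}G_ke^{i\pi k\cdot x}$, use the submultiplicative norm
$$\|G\|_y=\sum_k\|G_k\|e^{y|k|}.$$
Apply Lemma 10 to the function $x$ on $[0,1]$, and periodize with period two. Discard the Fourier coefficients for which the second term of the lemma's bound is the larger one. This gives a real function $\xi$ with
$$|\xi(x)-x|\le Ce^{-n}\ \text{ on }[0,1],\qquad\|\xi\|_b\le K:=C\log n,\qquad b=\frac1{C\log n}.$$

Replacing each $x_k$ by $\xi(x_k)$ changes the target by at most $CWe^{-n}$. Move all constant gates to the end by conjugating the rotation axes. We may cut the remaining product anywhere, splitting gates if necessary. A segment $U$ of weight $W'$ satisfies
$$\|U^{\pm1}-I\|_b\le e^{KW'}-1.$$

*One correction.* Let $G$ be $SU(2)$-valued with $\|G-I\|_y\le\gamma$, where $\gamma$ is below a small constant. Let $0<\Delta\le\min\{y,1\}$. We claim that some one-qubit circuit $V$ with $O((\log(1/\gamma)/\Delta)^m)$ coordinate uploads satisfies
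$$\|GV^{-1}-I\|_{y-\Delta}\le\gamma^{3/2}.\tag{D3}$$

Write $\log G=i(f_1\sigma_x+f_2\sigma_y+f_3\sigma_z)$, with real $f_a$ and $\|f_a\|_y\le2\gamma$. Truncate each $f_a$ to the frequency box $[-R,R]^m$, where $R=\lceil\log(1/\gamma)/\Delta\rceil$. This changes it by at most $2\gamma^2$ in $\|\cdot\|_{y-\Delta}$.

For a truncated function $f=\sum\hat f_ke^{i\pi k\cdot x}$, we have
$$\prod_ke^{i\pi k\cdot x\sigma_z/2}\exp\!\left[i\begin{pmatrix}0&\hat f_k\\\overline{\hat f_k}&0\end{pmatrix}\right]e^{-i\pi k\cdot x\sigma_z/2}=I+if\sigma_x+O(\gamma^2)$$
in the same norm. Order the box so that consecutive points are lattice neighbors. Adjacent diagonal factors then merge into one upload or its inverse, and the inverse is an upload conjugated by $i\sigma_x$. The product uses $O(R^m)$ uploads. Constant rotations give the other two axes. The product of the three circuits has error $O(\gamma^2)$, which proves (D3).

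*Recursion.* Fix a small constant $\gamma_0$, and put
$$\gamma_i=\gamma_0^{2^i},\qquad W_0=\frac{\gamma_0}{2K},\qquad i_*=\lceil\log_2n\rceil,\qquad\Delta=\frac b{3i_*}.$$
We show, for $i\le i_*$, that every segment $U$ of weight at most $2^iW_0$ has a circuit $V$ with $\|UV^{-1}-I\|_{b-3i\Delta}\le\gamma_i$. For $i=0$, take $V=I$.

For the inductive step, split a segment into halves $U_2U_1$, with circuits $V_2$ and $V_1$. Then
$$U_2U_1(V_2V_1)^{-1}=\big[U_2(U_1V_1^{-1})U_2^{-1}\big]\,U_2V_2^{-1}.$$
In $\|\cdot\|_{b-3i\Delta}$, this is within $3e^{2^i\gamma_0}\gamma_i\le\gamma_i^{2/3}$ of $I$. Three applications of (D3) reduce the error to $\gamma_i^{9/4}\le\gamma_{i+1}$.

The depths satisfy $D_0=0$ and $D_{i+1}\le2D_i+C(2^i\log^2n)^m$. Since $m\ge2$, this gives $D_{i_*}=O(n^m\log^{2m}n)$.

Since $W\ge n/2$, the whole target splits into $O(W\log n/n)$ segments of weight at most $nW_0$. Each is simulated with error at most $e^{-n}$. The total error is $O(We^{-n})\le\varepsilon$, and the total depth is $O(Wn^{m-1}\log^{2m+1}n)$. ∎
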